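# Per-Coordinate Regret without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which families of loss functions can be learned online one coordinate at a time. If a natural linear programming relaxation is exact for the family, then per-coordinate gradient descent attains a diagonal AdaGrad regret bound, whether or not the losses are convex. If the relaxation is not exact, no per-coordinate algorithm attains it. For finite families over a finite set of labels, our algorithm runs in constant expected time per round. Consequently, unless NP = RP, every such family that can be learned in polynomial time can be learned one coordinate at a time, with optimal regret and in constant time.

## 1 Introduction

In large learning problems each example usually involves only a few of the parameters. It is then natural to give every parameter its own learner, and to update only the learners that an example touches. Streeter and McMahan [18] showed that this works for convex losses. On the cube $[0,1]^n$, with gradients $g_t$, it gives regret at most $\sum_i (2\sum_t g_{t,i}^2)^{1/2}$. They also showed that other one-dimensional guarantees carry over to $n$ dimensions in the same way.

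Convexity is sufficient for this decomposition, but many problems with sparse losses are not convex, and many have discrete parameters. This raises two questions. For which losses does per-coordinate learning work? When it fails, can another efficient algorithm succeed?

We answer the first question for every family of Lipschitz losses. Call a family *tight* if its basic linear programming relaxation, defined below, has no gap. Every tight family has a per-coordinate algorithm with

$$\text{Regret}\le 2\sum_{i=1}^n\sqrt{\sum_{t=1}^T L_{t,i}^2},\tag{1}$$

where $L_{t,i}$ is the Lipschitz constant of the $t$-th loss in coordinate $i$ (Theorem 2). For every other family, no per-coordinate algorithm satisfies (1) with any constant, even with unlimited computation (Theorem 1).

Our main result answers the second question for every finite family over a finite label set (Theorem 4). Either (1) is attained in **constant expected time per round**, or it is NP-hard to attain regret $\mathrm{poly}(n)\,T^{1-\delta}$ for any $\delta>0$. The previous general method for tight families solves a linear program over all $n$ coordinates each time it recomputes its prediction. Fast algorithms were known for special cases such as submodular losses.

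The main new ingredient is a rounding theorem (Theorem 3). It shows that each coordinate can turn its own fractional state into a label, in constant expected time and without seeing the losses or the other coordinates. The hardness half of the dichotomy rests on a theorem of Thapper and Živný [20]. The constant in our running time depends on the family and may be very large, and we report no experiments.

### 1.1 Background and notation

Fix a compact set of *labels* $D\subseteq[0,1]$, for example the whole interval or a finite set. A *family* $\Gamma$ is a set of Lipschitz functions $\phi:D^k\to\mathbb R$, whose arities $k\ge1$ may differ. As usual, we take $\Gamma$ to be closed under identifying arguments. A *term* is a function $f(x)=\phi(x_{i_1},\dots,x_{i_k})$ with $\phi\in\Gamma$ and distinct indices, which form its *scope*. We write $L_i(f)$ for the Lipschitz constant of $f$ in coordinate $i$.

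On round $t$ the algorithm commits to $x_t\in D^n$ and is then shown a term $f_t$. Except in §5.3, the sequence of terms is fixed in advance. We define

$$\text{Regret}=\mathbb E\sum_{t=1}^T f_t(x_t)-\min_{x\in D^n}\sum_{t=1}^T f_t(x).$$

Let $L_{t,i}=L_i(f_t)$, and let $T_i$ be the number of rounds whose scope contains $i$. For finite $\Gamma$, the right side of (1) is $O(\sum_i\sqrt{T_i})=O(\sqrt{nT})$. Constants in $O(\cdot)$ may depend on $\Gamma$. Running times count arithmetic operations on real numbers.

We formalize per-coordinate learning broadly. An algorithm is *local* if it works as follows.

- Each coordinate holds a state, initially consisting of its index, $n$, $T$, and a random seed shared by all coordinates.
- The label $x_{t,i}$ is a function of $t$ and the state of coordinate $i$.
- After round $t$, only the coordinates in the scope of $f_t$ change state. Their new states may depend on $t$, on $f_t$, and on one another's old states.

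There is no limit on the size of a state or on computation.

Let $\Delta$ be the set of probability distributions on $D$, and let $\langle f,\lambda\rangle$ denote the mean of $f$ under $\lambda$. For a term $f$ and $\mu\in\Delta^n$, put

$$\hat f(\mu)=\min\{\langle f,\lambda\rangle:\ \lambda\text{ is a coupling of the }\mu_i\text{ with }i\text{ in the scope of }f\}.$$

An *instance* is a finite sum $\sum_c w_cf_c$ of terms with weights $w_c\ge0$, on any number of variables. Its optimum and its relaxed optimum are

$$\mathrm{opt}=\min_x\sum_c w_cf_c(x),\qquad \mathrm{lp}=\min_\mu\sum_c w_c\hat f_c(\mu).$$

Always $\mathrm{lp}\le\mathrm{opt}$. The family is *tight* if equality holds for every instance.

Convex functions on $[0,1]^k$ form a tight family, since replacing each $\mu_i$ by its mean does not increase the cost. So do submodular functions [1]. Their union does not. On three variables, $\sum_{i<j}(x_i+x_j-1)^2+\sum_i x_i(1-x_i)$ has $\mathrm{opt}>0$, but uniform distributions on $\{0,1\}$ give $\mathrm{lp}=0$.

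## 2 Motivations

### 2.1 A motivating application

Suppose each of many queries and advertisements must be assigned a category from a fixed hierarchy. Each event involves a few of these items, and its loss depends on their categories. Some items are far more frequent than others, so we want each to contribute regret according to its own frequency. We also want to process an event without visiting the items it does not involve.

Natural losses for this task include submodular functions on a tree or on a lattice of categories. These families are tight [13]. However, there is no gradient with respect to a category, and the threshold rounding used for ordinary submodular functions does not apply to a general lattice.

### 2.2 Difficulties in two dimensions

Let $D=\{0,1\}$, and suppose every loss is $|x_1-x_2|+(x_1+x_2)/4$. If the algorithm always plays $(1,1)$, neither coordinate can gain by changing alone, yet the regret is $T/2$. So the feedback to a coordinate cannot simply be the loss with the other coordinates held fixed. We will use a subgradient of $\hat f$ instead.

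The coordinates must also correlate their random choices. If both hold the uniform distribution, the relaxed cost of $|x_1-x_2|$ is $0$, while independent sampling costs $1/2$.

Here is one way to correlate them. Toss a shared fair coin. Each coordinate replaces its distribution by that of the minimum (on heads) or the maximum (on tails) of two independent samples. Its probability $p$ of label 1 becomes $p^2$ or $2p-p^2$. This does not increase the expected relaxed cost of any submodular function, and repeating it drives $p$ to 0 or 1. In §4 we show that every finite tight family has a process of this kind.

### 2.3 Bad examples for local algorithms

**Theorem 1.** *Suppose $\Gamma$ is not tight. There are a finite subfamily and a constant $\gamma>0$ with the following property. For all large $n$, all $T\le\gamma n\ln n$, and every local algorithm, some sequence of $T$ terms from the subfamily forces regret at least $\gamma T$.*

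When $T$ is of order $n\ln n$, the right side of (1) is $O(T/\sqrt{\ln n})$. So (1) fails with any constant in place of 2.

*Proof.* Take an instance $\sum_c w_cf_c$ on a variable set $U$, with $\sum_c w_c=1$ and $\mathrm{lp}<\mathrm{opt}$. Let $k$ be its largest arity. Each $\hat f_c$ is continuous, by Lemma 1 below. We can therefore choose finitely supported distributions $\mu_u$ with rational probabilities, and couplings $\lambda_c$ of them, such that

$$\sum_c w_c\langle f_c,\lambda_c\rangle=\mathrm{opt}-\delta,\qquad\delta>0.$$

Let $N$ be the largest multiple of the common denominator with $N|U|\le n$. Designate $N$ coordinates as *copies* of each $u\in U$.

Draw a hidden labeling $z$ uniformly, subject to exactly $N\mu_u(a)$ copies of $u$ having label $a$, for all $u$ and $a$. Given $z$, generate the rounds independently as follows. Draw a type $c$ with probability $w_c$, and draw labels $(a_u)\sim\lambda_c$. For each $u$ in the scope of $f_c$, choose a uniform copy of $u$ among those labeled $a_u$. The loss is $f_c$ applied to the chosen copies.

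Then $\mathbb Ef_t(z)=\mathrm{opt}-\delta$. Given $z$ and $c$, each copy of a variable in the scope is chosen with probability exactly $1/N$. Any two coordinates are both chosen with probability at most $K/N^2$, for a constant $K$.

Fix the algorithm's seed, a round $t$ and a type $c$. We compare two ways to choose a tuple $S$ containing one copy of each variable in the scope of $f_c$. In the *planted* experiment, $S$ is drawn as the scope of a round of type $c$. In the *uniform* experiment, its entries are uniform and independent of everything else. Reading $x_t$ at one random copy of every variable gives an assignment to $U$. Hence, in the uniform experiment,

$$\sum_c w_c\,\mathbb Ef_c(x_{t,S})\ge\mathrm{opt}.$$

We show that the laws of $x_{t,S}$ in the two experiments are at total variation distance $o(1)$.

Start with $A=S$ and scan the rounds $s=t-1,\dots,1$. Whenever the scope of $f_s$ meets $A$, record $(s,f_s)$ and add that scope to $A$. Call $S$ together with this record the *transcript*. By locality, the transcript determines $x_{t,S}$. Both experiments are invariant under permuting the copies of each variable, so $S$ is uniform in both.

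Condition on the transcript just before round $s$ is scanned. Given $z$, round $s$ is independent of it. Let $c'$ be a type, and let $i\in A$ be a copy of a variable in its scope. In either experiment, round $s$ has type $c'$ and meets $A$ exactly in $i$ with probability at least

$$w_{c'}\left(\frac1N-\frac{K|A|}{N^2}\right).$$

Given this event, the rest of its scope is uniform among the copies outside $A$, because permutations that fix $A$ pointwise preserve the transcript so far. Also, round $s$ misses $A$ with probability at least $1-\sum_{c',i}w_{c'}/N$, where the sum is over the pairs just described. These common lower bounds add up to at least $1-K|A|^2/N^2$. So the next steps of the two scans can be coupled to agree except with probability $K|A|^2/N^2$.

A round meets $A$ with probability at most $|A|/N$, and adds at most $k$ coordinates. If $T\le N\ln N/(8k)$, the final set therefore satisfies

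$$\mathbb E|A|\le k(1+k/N)^T\le kN^{1/8}.$$

Abandon the coupling if $|A|$ exceeds $N^{1/4}$. The two transcripts then differ with probability at most $kN^{-1/8}+KTN^{-3/2}=o(1)$.

It follows that $\mathbb Ef_t(x_t)\ge\mathrm{opt}-o(1)$, uniformly in $t$. For large $n$ the regret averaged over our random sequences is at least $\delta T/2$, so some sequence forces this much. ∎

## 3 Per-Coordinate Regret Bounds for Tight Families

Each coordinate will run gradient descent on a distribution over labels, and play a rounded version of that distribution.

### 3.1 A single coordinate

Identify $\mu\in\Delta$ with its tail function $y\mapsto\mu((y,1])$ in $L^2[0,1]$. Then $\Delta$ is a compact convex set of diameter at most 1. Write $\|\cdot\|$ for the norm of this space and $P$ for projection onto $\Delta$.

If $\ell:D\to\mathbb R$ is $L$-Lipschitz, extend it to $[0,1]$, linearly across the gaps of $D$ and by constants beyond its ends. Then

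$$\langle\ell,\mu\rangle=\ell(0)+\int_0^1\ell'(y)\,\mu((y,1])\,dy.$$

This is affine in $\mu$, with gradient $\ell'$ of norm at most $L$.

By Theorem 2 of [18], projected gradient descent with rates $\eta_t=(2\sum_{s\le t}\|g_s\|^2)^{-1/2}$, on a convex set of diameter at most 1, has regret at most $(2\sum_t\|g_t\|^2)^{1/2}$. The proof applies in any Hilbert space. For $L_t$-Lipschitz losses $\ell_t$ and every label $a$, it gives

$$\sum_t\big(\langle\ell_t,\mu_t\rangle-\ell_t(a)\big)\le\sqrt{2\sum_tL_t^2}.\tag{2}$$

### 3.2 Many coordinates

We need feedback for each coordinate, and a way to round.

**Lemma 1.** *For every term $f$ and $\mu\in\Delta^n$, there are $L_i(f)$-Lipschitz functions $\ell_i:D\to\mathbb R$, equal to zero for $i$ outside the scope, such that*

$$\sum_i\ell_i(z_i)\le f(z)\ \text{ for all }z\in D^n,\qquad\sum_i\langle\ell_i,\mu_i\rangle=\hat f(\mu).$$

*Consequently $\hat f(\mu)\le\hat f(\nu)+\sum_iL_i(f)\|\mu_i-\nu_i\|$ for all $\nu\in\Delta^n$.*

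*Proof.* Kantorovich duality for a continuous cost on a product of compact spaces [12] gives continuous $\ell_i$ with the two displayed properties. For finite $D$ this is linear programming duality. For each $i$ in the scope in turn, replace $\ell_i(a)$ by

$$\min_{z:\,z_i=a}\Big(f(z)-\sum_{j\ne i}\ell_j(z_j)\Big).$$

This preserves the first property and can only increase $\ell_i$, so it preserves the second. The new function is a minimum of $L_i(f)$-Lipschitz functions. The last claim follows from $\sum_i\langle\ell_i,\nu_i\rangle\le\hat f(\nu)$ and $\|\ell_i'\|\le L_i(f)$. ∎

A *rounding scheme* is a collection of random maps $R_{i,\epsilon}:\Delta\to D$, all determined by one seed, such that

$$\mathbb Ef\big(R_{1,\epsilon_1}(\mu_1),\dots,R_{n,\epsilon_n}(\mu_n)\big)\le\hat f(\mu)+\sum_iL_i(f)\,\epsilon_i\tag{3}$$

for every term $f$, every $\mu\in\Delta^n$ and all $\epsilon_i>0$.

**Lemma 2.** *Every tight family has a rounding scheme.*

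*Proof.* Let $Q$ be a countable dense subset of $\Delta$. Introduce a variable for each element of $\{1,\dots,n\}\times Q$. We seek a random assignment $R$ to these variables such that

$$\mathbb Ef\big(R(1,\nu_1),\dots,R(n,\nu_n)\big)\le\hat f(\nu)$$

for every term $f$ and every $\nu\in Q^n$.

Take finitely many of these requirements, with nonnegative weights. The functions on their left sides form an instance. Giving each variable $(i,\nu_i)$ the distribution $\nu_i$ shows that its relaxed optimum is at most the weighted sum of the right sides. By tightness, some assignment satisfies the weighted sum of the requirements. By the minimax theorem, some random assignment satisfies each of these finitely many requirements.

The distributions on the compact space of assignments form a weakly compact set, and each requirement defines a closed subset. So one random assignment satisfies them all. Put $R_{i,\epsilon}(\mu)=R(i,\nu)$, where $\nu$ is the first element of $Q$ within distance $\epsilon$ of $\mu$. Lemma 1 gives (3). ∎

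> **Algorithm 1: Per-coordinate descent with shared rounding**
>
> Draw the seed. For each $i$, choose any $\mu_i\in\Delta$, and set $G_i=0$, $b_i=1$ and $x_i=R_{i,1/3}(\mu_i)$.
>
> On each round $t$:
>
> 1. Play $x$ and observe $f_t$.
> 2. Compute the functions $\ell_{t,i}$ of Lemma 1 for $f_t$ at the current $\mu$.
> 3. For each $i$ in the scope of $f_t$:
>    - add $\|\ell_{t,i}'\|^2$ to $G_i$, and add 1 to $b_i$;
>    - if $G_i>0$, set $\mu_i\leftarrow P\big(\mu_i-\ell_{t,i}'/\sqrt{2G_i}\big)$;
>    - set $x_i\leftarrow R_{i,1/(3b_i)}(\mu_i)$.

**Theorem 2.** *For every tight family, Algorithm 1 is local and satisfies (1).*

*Proof.* Locality is clear. The distributions $\mu_{t,i}$ held on round $t$ do not depend on the seed, so (3) applies to them.

On its $b$-th appearance, a coordinate has been rounded with $\epsilon=1/(3b)$. Since $\sum_b(3b)^{-2}<1/4$, the Cauchy–Schwarz inequality bounds its total contribution to the error in (3) by $\frac12(\sum_tL_{t,i}^2)^{1/2}$. By (3) and Lemma 1, every sequence $z_1,\dots,z_T\in D^n$ therefore satisfies

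$$\mathbb E\sum_t\big(f_t(x_t)-f_t(z_t)\big)\le\sum_i\sum_t\big(\langle\ell_{t,i},\mu_{t,i}\rangle-\ell_{t,i}(z_{t,i})\big)+\frac12\sum_i\sqrt{\sum_tL_{t,i}^2}.\tag{4}$$

Take $z_t$ constant, apply (2) to each coordinate, and note that $\sqrt2+\frac12<2$. ∎

## 4 Constant Time per Round

Lemma 2 gives no way to compute the rounding. In this section $D$ and $\Gamma$ are finite, and we prove the following.

**Theorem 3.** *Let $\Gamma$ be tight. There are constants $C,c>0$ and random maps $R,R^1,R^2,\ldots:\Delta\to D$, determined by one seed, with these properties.*

1. *For all $\phi\in\Gamma$ and $\mu_1,\dots,\mu_k\in\Delta$, we have $\mathbb E\phi(R(\mu_1),\dots,R(\mu_k))\le\hat\phi(\mu_1,\dots,\mu_k)$.*
2. *For all $\mu\in\Delta$ and $J\ge1$, we have $\Pr[R^J(\mu)\ne R(\mu)]\le Ce^{-cJ}$.*
3. *After $O(J)$ operations that do not depend on $\mu$, the label $R^J(\mu)$ can be computed in $O(1)$ expected operations, and $O(J)$ in the worst case.*

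### 4.1 Averaging rules

An *operation* is a map $g:D^m\to D$. It acts on tuples $x^1,\dots,x^m\in D^k$ coordinate by coordinate. It is *symmetric* if its value does not depend on the order of its arguments.

A *rule* is a random operation $g$, together with fixed weights $w_j\ge0$ summing to 1, such that

$$\mathbb E\phi\big(g(x^1,\dots,x^m)\big)\le\sum_jw_j\phi(x^j)$$

for all $\phi\in\Gamma$ and all $x^1,\dots,x^m$. Rules with uniform weights are known as fractional polymorphisms.

Let $\mathcal C$ be the set of operations that have positive probability under some rule. It contains the projections onto a single argument. It is closed under composition, $g(h_1,\dots,h_r)$, because composing independent rules gives a rule. Mixtures of rules are rules, and a rule may be padded with unused arguments.

The next lemma is essentially in [13]. We include a proof because our scopes have no repeated variables.

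**Lemma 3.** *If $\Gamma$ is tight, then for every $m$ it has a rule of arity $m$, with uniform weights, whose operations are all symmetric.*

*Proof.* Suppose not. By the minimax theorem there is a distribution over tuples $(\phi,x^1,\dots,x^m)$ under which every symmetric $\psi$ satisfies

$$\mathbb E\phi(\psi(x^1,\dots,x^m))>\mathbb E\,\frac1m\sum_j\phi(x^j).$$

Let $U$ be the set of empirical distributions of $m$ labels, and let $u_l\in U$ be that of $x^1_l,\dots,x^m_l$. A symmetric operation is the same as a map $\psi:U\to D$. For $\nu\in\Delta^U$ define

$$A(\nu)=\mathbb E\,\hat\phi(\nu_{u_1},\dots,\nu_{u_k}),\qquad B(\nu)=\mathbb E\,\langle\phi,\nu_{u_1}\otimes\dots\otimes\nu_{u_k}\rangle.$$

The uniform distribution on $x^1,\dots,x^m$ is a coupling of $u_1,\dots,u_k$. Hence

$$\mathbb E\phi(\psi(u_1),\dots,\psi(u_k))>\min A\quad\text{for every }\psi:U\to D.\tag{5}$$

Form an instance with $N$ copies of each $u\in U$, in which $\phi$ is applied to uniformly random distinct copies of $u_1,\dots,u_k$. Its relaxed optimum is at most $\min A$. Any assignment costs $B(\nu)+O(1/N)$, where $\nu_u$ is the empirical distribution of its labels on the copies of $u$. Using tightness and letting $N\to\infty$, we get $\min B\le\min A$.

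Let $\nu$ minimize $B$. Then $B(\nu)\le A(\nu)$, so the product coupling $\pi$ is optimal in every term of positive weight. If $\lambda$ is any other coupling of the same marginals, then $\pi+\epsilon(\pi-\lambda)$ is also a coupling for small $\epsilon>0$. So $\lambda$ has the same cost as $\pi$.

Now draw $\psi(u)\sim\nu_u$ independently for each $u$. This induces a coupling in every term. The left side of (5) therefore has mean $B(\nu)\le\min A$, a contradiction. ∎

From here on we use only the conclusion of Lemma 3.

We first discard unnecessary labels. Let $D'\subseteq D$ be a smallest set such that some unary rule $g_0$ always takes its values in $D'$. Composing with $g_0$ shows that the restriction of $\Gamma$ to $D'$ still satisfies the conclusion of Lemma 3. Theorem 3 for the restriction implies Theorem 3 for $\Gamma$: include $g_0$ in the seed, and begin by replacing $\mu$ with its image under $g_0$.

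We may therefore assume that **no unary rule takes all its values in a fixed proper subset of $D$**. We also assume $|D|\ge2$, since otherwise there is nothing to prove.

### 4.2 Operations that concentrate a distribution

An operation of arity $r\ge3$ is a *near-unanimity* operation if it returns $a$ whenever at least $r-1$ of its arguments equal $a$.

**Lemma 4.** *Every $g\in\mathcal C$ satisfies $g(a,\dots,a)=a$ for all $a$. Moreover, $\mathcal C$ contains a near-unanimity operation.*

*Proof.* Given weights $w(\phi,x)\ge0$, define a cost on maps $v:D\to D$ by

$$H(v)=\sum_{\phi,x}w(\phi,x)\,\phi(v(x)).$$

Let $e\in\mathcal C$ be unary, and let $v$ minimize $H$. Composing $v$ with a unary rule does not increase $H$ in expectation, so $e\circ v$ also minimizes $H$. Thus, for every choice of weights, some map into $e(D)$ costs no more than the identity. By the minimax theorem there is a unary rule with values in $e(D)$. Our assumption gives $e(D)=D$.

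The unary members of $\mathcal C$ therefore form a group of permutations $\pi_1,\dots,\pi_m$. Take a symmetric $\psi\in\mathcal C$ of arity $m$, and put $e(a)=\psi(\pi_1(a),\dots,\pi_m(a))$. Then $e\in\mathcal C$ and $e\circ\pi_j=e$ for all $j$. Since $e$ is a permutation, each $\pi_j$ is the identity. Applying this to the map $a\mapsto g(a,\dots,a)$ proves the first claim.

In particular, no unary rule is supported on maps other than the identity. By the minimax theorem, we can choose the weights so that $H(v)\ge H(\mathrm{id})+1$ for all $v\ne\mathrm{id}$.

Draw $\psi$ from the symmetric rule of arity $r$. For $b\in D$, put $v_b(a)=\psi(b,a,\dots,a)$. The rule has uniform weights, so

$$\Pr[v_b\ne\mathrm{id}]\le\mathbb EH(v_b)-H(\mathrm{id})\le\frac{\max H-H(\mathrm{id})}{r}.$$

For large $r$, with positive probability $v_b=\mathrm{id}$ for every $b$. Such a $\psi$ is a near-unanimity operation. ∎

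Fix a near-unanimity operation $h\in\mathcal C$, of arity $r$. For any operation $g$, let $g[\mu]$ be the law of its value on independent samples from $\mu$. Let

$$p(\mu)=1-\max_a\mu(a).$$

The operation $h$ reduces $p$ once $p$ is small. The next lemma reaches that regime from any starting point.

**Lemma 5.** *For every $\mu\in\Delta$ and $\epsilon>0$, some $g\in\mathcal C$ satisfies $p(g[\mu])<\epsilon$.*

*Proof.* We construct an operation that is constant on all typical samples from $\mu$.

Call a set $\rho\subseteq D^{r-1}$ *good* if it supports a distribution whose $r-1$ marginals all equal $\mu$. There are finitely many sets $\rho$, and the possible marginals of each form a closed set. So there is $\delta>0$ such that $\rho$ is good whenever it supports a distribution with all marginals within distance $\delta$ of $\mu$.

Consider the linear system that asks for $\nu\in\Delta$ and, for each good $\rho$, a distribution $\lambda_\rho$ on $\rho$ with all marginals equal to $\nu$. It has rational coefficients, and it has a solution with $\nu=\mu$. So it has a rational solution, with some common denominator $N$. Take a symmetric $\psi\in\mathcal C$ of arity $N$. Let $a$ be its value on inputs with empirical distribution $\nu$.

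Let $Z\subseteq D^m$ be the set of tuples whose empirical distribution is within $\delta$ of $\mu$. Choose $m$ so large that $\mu^{\otimes m}(Z)>1-\epsilon$. We show, by induction on $|Y|$, that for every nonempty $Y\subseteq Z$ some operation in $\mathcal C$ equals $a$ throughout $Y$. The case $Y=Z$ proves the lemma.

Suppose $|Y|\le r-1$. Write its elements as the rows of an $(r-1)\times m$ array, repeating rows if needed. The set $\rho$ of columns is good, as the distribution of a uniformly chosen column shows. Choose column indices $l_1,\dots,l_N$, with repetition, so that these columns have empirical distribution $\lambda_\rho$. In every row, the chosen entries have empirical distribution $\nu$. So $z\mapsto\psi(z_{l_1},\dots,z_{l_N})$ belongs to $\mathcal C$ and equals $a$ on $Y$.

Suppose $|Y|\ge r$. We use the interpolation argument of Baker and Pixley [2]. Choose distinct $z^1,\dots,z^r\in Y$. By induction, some $g_j\in\mathcal C$ equals $a$ on $Y\setminus\{z^j\}$. At each point of $Y$, at most one of $g_1,\dots,g_r$ differs from $a$. So $h(g_1,\dots,g_r)$ equals $a$ on $Y$. ∎

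### 4.3 The rounding process

*Proof of Theorem 3.* The map $\mu\mapsto p(g[\mu])$ is continuous and $\Delta$ is compact. By Lemma 5, there is a finite set $\mathcal G\subseteq\mathcal C$ such that every $\mu$ has some $g\in\mathcal G$ with $p(g[\mu])<1/(2r^2)$.

Choose a rule for each member of $\mathcal G\cup\{h\}$. Pad these rules to a common arity $m\ge r$, and mix them. The resulting rule gives each member of $\mathcal G\cup\{h\}$ probability at least some $q>0$.

The seed is a sequence $g_1,g_2,\dots$ of independent draws from this rule. Given $\mu$, set

$$\mu^0=\mu,\qquad\mu^j=g_j[\mu^{j-1}].$$

Let $R^j(\mu)$ be the most likely label under $\mu^j$, with ties broken in a fixed way.

Suppose a distribution $\nu$ has mass at most $p$ outside a label $a$. By Lemma 4 and a union bound, for every operation $g$ of our rule,

$$1-g[\nu](a)\le mp,\qquad 1-h[\nu](a)\le(rp)^2\le(mp)^2.\tag{6}$$

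*Convergence.* Choose $\beta\in(0,1]$ so small that $\kappa=m^\beta(1-q/2)<1$. Define $p_0$ by $(mp_0)^\beta=1/2$, so that $mp_0\le1/2$. Let

$$V(\nu)=\min\{p(\nu)/p_0,\,1\}^\beta.$$

If $p=p(\nu)\le p_0$, then (6) gives

$$\mathbb EV(g[\nu])\le p_0^{-\beta}\big((1-q)(mp)^\beta+q(mp)^{2\beta}\big)\le\kappa V(\nu).$$

If $p(\nu)>p_0$, then $V(\nu)=1$, which is its largest value. So $V(\mu^j)$ is a supermartingale.

Choose an integer $K\ge1$ with $2^{-(K-1)}/(2r^2)\le p_0/2$. From any $\nu$, with probability at least $q^K$, the next $K$ operations are a suitable member of $\mathcal G$ followed by $K-1$ copies of $h$. The first brings $p$ below $1/(2r^2)$. By (6), each of the others at least halves it. So this event ends with $V\le2^{-\beta}$.

In either case, $K$ steps multiply the expectation of $V$ by at most

$$\max\{\kappa,\ 1-q^K(1-2^{-\beta})\}<1.$$

Hence there are $C',c>0$ such that, for all $\mu$ and $j$,

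$$\mathbb E\,p(\mu^j)^\beta\le\mathbb EV(\mu^j)\le C'e^{-cj}.\tag{7}$$

These bounds are summable, so $p(\mu^j)\to0$ almost surely. If $p(\mu^j)<p_0$, then (6) shows that $R^{j+1}(\mu)=R^j(\mu)$. Thus $\mu^j$ converges almost surely to a point mass, whose label we call $R(\mu)$. Moreover,

$$\Pr[R^J(\mu)\ne R(\mu)]\le\sum_{j\ge J}\Pr[p(\mu^j)\ge p_0]\le\sum_{j\ge J}C'e^{-cj}.$$

This is property 2.

*Cost.* Let $\lambda^0$ be a coupling of $\mu_1,\dots,\mu_k$ that attains $\hat\phi$. Let $\lambda^j$ be the law of $g_j(x^1,\dots,x^m)$, for independent $x^1,\dots,x^m\sim\lambda^{j-1}$. The marginals of $\lambda^j$ are $\mu_1^j,\dots,\mu_k^j$. By the definition of a rule,

$$\mathbb E\langle\phi,\lambda^j\rangle\le\mathbb E\langle\phi,\lambda^{j-1}\rangle.$$

The marginals converge to point masses, so $\lambda^j$ converges almost surely to the point mass at $(R(\mu_1),\dots,R(\mu_k))$. Bounded convergence gives property 1.

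*Running time.* One step takes $O(1)$ operations, so $R^J(\mu)$ can be computed in $O(J)$. To stop early, precompute thresholds from the seed, working backward:

$$\theta_J=\frac13,\qquad\theta_{j-1}=\begin{cases}\sqrt{\theta_j}/m&\text{if }g_j=h,\\ \theta_j/m&\text{otherwise.}\end{cases}$$

All thresholds are at most $1/3$. By (6), if $\mu^j$ has mass at most $\theta_j$ outside $a$, then $\mu^J$ has mass at most $1/3$ outside $a$. So we may stop at the first $j$ with $p(\mu^j)\le\theta_j$, and return $R^j(\mu)=R^J(\mu)$.

Put $X_j=\theta_j^{-\beta}\ge1$. Using $\sqrt X\le(X+1)/2$, we have

$$\mathbb E[X_{j-1}\mid X_j]\le m^\beta\big((1-q)X_j+q\sqrt{X_j}\big)\le\kappa X_j+m.$$

Hence $\mathbb EX_j\le m/(1-\kappa)$ for all $j\le J$.

Now $\mu^j$ depends only on $g_1,\dots,g_j$, and $\theta_j$ only on $g_{j+1},\dots,g_J$. By independence and (7), the expected number of steps is at most

$$\sum_{j<J}\Pr[p(\mu^j)>\theta_j]\le\sum_{j<J}\mathbb E\,p(\mu^j)^\beta\cdot\mathbb EX_j=O(1).$$

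This is property 3. ∎

### 4.4 A dichotomy

We use the following result of Thapper and Živný [20]. *If a finite family of rational-valued functions on a finite set is not tight, then minimizing a given sum of its terms is NP-hard.* Their relaxation agrees with ours on our instances. Their reduction is from Max-Cut and needs only polynomially bounded weights, which can be replaced by repeated terms.

Call $\Gamma$ *trivial* if there is a label $a$ such that $(a,\dots,a)$ minimizes every $\phi\in\Gamma$. In that case, playing $a$ everywhere has zero regret.

**Theorem 4.** *Let $\Gamma$ be a finite family of rational-valued functions on a finite label set.*

1. *If $\Gamma$ is tight, a local algorithm satisfies (1), and hence has regret $O(\sum_i\sqrt{T_i})$. After $O(n)$ expected initialization time, it takes $O(1)$ expected amortized time per round. It need not know $T$.*
2. *If $\Gamma$ is not tight and $\mathrm{NP}\ne\mathrm{RP}$, no randomized algorithm running in time $\mathrm{poly}(n,T)$ has regret $\mathrm{poly}(n)\,T^{1-\delta}$, for any $\delta>0$.*
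3. *If $\Gamma$ is not trivial, then for all large $n$ and all $T$, every algorithm can be forced to incur regret $\Omega(\sum_i\sqrt{T_i})$.*

*Proof.* For part 1, let $R_{i,\epsilon}=R^J$, where $J$ is the least positive integer with $Ce^{-cJ}\le\epsilon$. Changing one label changes a term $f$ by at most $L_i(f)$. So properties 1 and 2 of Theorem 3 give (3), and Theorem 2 applies.

Each round of Algorithm 1 solves one linear program and a bounded number of projections, all of constant size. It then rounds a bounded number of distributions. These do not depend on the seed, so each takes $O(1)$ expected time. The seed and the thresholds for each depth $J$ are generated when first needed. The depths are $O(\log T)$, so this costs $O(\log^2T)$ in total.

For part 2, suppose such an algorithm exists. Given a sum of $M$ terms, let $\bar f$ be their average, and feed the algorithm independent uniform samples of them. Since $x_t$ is independent of $f_t$,

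$$\mathbb E\,\frac1T\sum_t\bar f(x_t)-\min\bar f\le\mathrm{poly}(n)\,T^{-\delta}.$$

A nonoptimal assignment exceeds $\min\bar f$ by at least $1/(bM)$, where $b$ is a common denominator of the values in $\Gamma$. So for some $T=\mathrm{poly}(n,M)$, the best of $x_1,\dots,x_T$ is optimal with probability at least $1/2$. By the theorem of Thapper and Živný, this implies $\mathrm{NP}=\mathrm{RP}$.

For part 3, let $k$ be the largest arity, and consider all terms on a block of $k|D|$ coordinates. Every assignment to the block repeats some label $k$ times. Since $\Gamma$ is not trivial, no assignment minimizes all these terms at once.

It follows that some distribution $w$ on the terms, with full support, has two optimal assignments $x,x'$ whose vectors of losses differ. Otherwise the optimal loss vector would be locally constant on the interior of the simplex. It would then be constant, and by continuity optimal for every term.

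Draw $S$ terms independently from $w$. The algorithm's expected loss is at least that of $x$. The differences $f_t(x)-f_t(x')$ have mean zero and positive variance. So the regret is at least

$$\frac12\,\mathbb E\Big|\sum_{t\le S}\big(f_t(x)-f_t(x')\big)\Big|=\Omega(\sqrt S).$$

Repeat this on disjoint blocks, for any numbers of rounds $S_1,S_2,\dots$ that sum to $T$. The regrets add, and $\sum_i\sqrt{T_i}\le k|D|\sum_j\sqrt{S_j}$. ∎

Tightness can be decided by one finite linear program, since it is equivalent to the existence of a symmetric rule of arity two [13].

## 5 Additional Guarantees

### 5.1 Drifting comparators

Inequality (4) holds for any deterministic one-dimensional learners and any comparator sequence. It therefore extends the decomposition principle of [18, Lemma 2] to all tight families.

For example, let $D$ and $\Gamma$ be finite. Jun et al. [10] give an algorithm for $|D|$ experts with bounded losses whose regret on every interval $I$ within $S$ rounds is $O(\sqrt{|I|\log(|D|S)})$. Run it on each coordinate, over the rounds in which that coordinate appears. If the comparator changes its $i$-th label $N_i$ times, then (4) bounds the regret against it by

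$$O\Big(\sum_i\sqrt{(N_i+1)\,T_i\log(T_i+2)}\Big).$$

### 5.2 Approximate regret

Let $\Gamma$ be any family of nonnegative functions. Suppose some $\alpha\ge1$ satisfies $\mathrm{opt}\le\alpha\cdot\mathrm{lp}$ on all instances, and take the least such $\alpha$. The proof of Lemma 2 then gives (3) with its right side multiplied by $\alpha$. So Algorithm 1 satisfies

$$\mathbb E\sum_tf_t(x_t)\le\alpha\min_x\sum_tf_t(x)+2\alpha\sum_i\sqrt{\sum_tL_{t,i}^2}.$$

For $1\le\alpha'<\alpha$, apply the proof of Theorem 1 to an instance with $\mathrm{opt}>\alpha'\cdot\mathrm{lp}$. Over the same range of $T$, every local algorithm then exceeds $\alpha'$ times the optimal loss by $\Omega(T)$. Thus the integrality gap is exactly the best ratio that a local algorithm can attain with this additive term. We make no claim about running time here.

### 5.3 Adaptive adversaries

Suppose $f_t$ may depend on $x_1,\dots,x_{t-1}$. Use a fresh seed on every round. The seed and the states determine $x_t$ before $f_t$ is revealed, and only the labels in its scope need to be evaluated. Then (3) holds conditionally on the past, and the rest of the proof of Theorem 2 holds for every realized sequence. So (1) holds with expectations on both sides. For finite $D$ and $\Gamma$, a round takes $O(\log T)$ operations.

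### 5.4 Batch optimization

Let $D$ and $\Gamma$ be finite, with $\Gamma$ tight. Given an instance of total weight 1, run Algorithm 1 on terms sampled according to their weights, and return a random iterate. Its expected cost is $\mathrm{opt}+O(\sqrt{n/T})$. Given such samples, additive error $\epsilon$ takes expected time $O(n/\epsilon^2)$, whatever the number of terms.

Theorem 3 also rounds exact solutions. If $\mu$ is optimal for the relaxation, then $(R(\mu_i))_i$ has expected cost at most $\mathrm{opt}$, and so is almost surely optimal. Taking $J=O(\log n)$ recovers it with probability $1-1/n$, in $O(n)$ expected time. The usual method fixes one variable at a time and solves the relaxation again after each step [13].

## 6 Related Work

Per-coordinate regret bounds for convex losses are due to Streeter and McMahan [18], with extensions in [16] and independent work by Duchi, Hazan and Singer [7]. Orabona and Pál [17] treat products of general convex sets.

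Hazan and Kale [8] combined gradient descent with shared threshold rounding for online submodular minimization. Yokoyama et al. [21] did so for $L^\natural$-convex functions. Algorithm 1 follows their pattern. Bach [1] uses couplings and cumulative distribution functions to convexify submodular functions on intervals.

Follow the perturbed leader [11, 19] turns an offline optimizer into an online learner. Together with [13, 20], it already shows that finite tight families are learnable in polynomial time. Each call to the optimizer is global, and lazy variants amortize that cost only when $T$ is much larger than $n$. Theorem 4 removes the dependence on $n$ from the cost of a round.

The connection between the basic relaxation and symmetric fractional polymorphisms is due to Kolmogorov, Thapper and Živný [13]. The removal of unnecessary labels and the closure properties of $\mathcal C$ are standard in that theory [14, 20]. Rounding by a symmetric operation of large arity appears in [15, 6], and Lemma 2 is a compactness argument of the same kind. Such operations are tables whose size grows with the required accuracy.

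The closest precedent for Theorem 3 is the work of Brown-Cohen and Raghavendra [4]. They apply operations repeatedly to independent samples, prove that correlations decay, and use this to minimize functions whose fractional polymorphisms preserve measure. The idea of iterating is theirs. Our argument needs no preservation of measure. It shows that a single rule drives every marginal to a point mass at a uniform exponential rate.

The planted instances in Theorem 1 adapt Yoshida's lower bound for constant-time approximation [22]. Barto and Butti [3] characterize the valued constraint problems that anonymous distributed networks can solve. Our local algorithms are not anonymous, and are limited only by the order in which losses arrive.

Both negative results concern algorithms that commit to $x_t$ before seeing the scope of $f_t$, as in online convex optimization. If the scope is revealed first, semidefinite programming can learn all families of arity two over a finite label set [9, 5]. We do not classify that model, and we leave open the computational question for infinite label sets.
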